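# Linear Optimization over Efficient Sets of the Unit Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that maximizing a linear function over the efficient set of a multicriteria linear optimization problem is $\mathcal{NP}$-hard, when the number of criteria is part of the input. To a graph with $n$ vertices we assign $n+1$ linear criteria on the unit cube, and show that a point is efficient exactly when its support is an independent set. The proof uses only the definition of efficiency and the hardness of the independent set problem. It yields $\mathcal{NP}$-hardness in the strong sense, even if the feasible set is the unit cube and all coefficients are $0$ or $\pm1$.

**Key words:** Global optimization, multicriteria optimization, efficient set, independent set, $\mathcal{NP}$-hardness.

## 1 Introduction

When several linear criteria compete, a decision maker is usually left with infinitely many efficient solutions. A natural way to single one out is to rank them by one more linear function. Although every function involved is linear, this selection problem is $\mathcal{NP}$-hard. That is the main theorem of Kuno [5], and it can be reached by several other routes as well.

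The purpose of this paper is to prove the theorem with as little apparatus as possible. The earlier proofs known to us encode a combinatorial problem in the constraints, and must then determine the efficient points of the resulting polytope. We keep the constraints trivial and write the combinatorial problem into the criteria. The whole efficient set can then be found by subtracting a number from two coordinates and reading one chain of inequalities.

Sections 2 and 3 fix the notation and review the earlier proofs. The new proof is contained entirely in Section 4. Section 5 collects some supplements, and Section 6 closes with a remark on the number of criteria.

## 2 Multicriteria problem and efficiency

We deal with problems of the form

$$\left|\begin{array}{ll} \text{maximize} & \mathbf{c}^1\mathbf{x},\ \ldots,\ \mathbf{c}^p\mathbf{x} \\ \text{subject to} & \mathbf{x}\in F, \end{array}\right. \tag{1}$$

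where $F=\{\mathbf{x}\in\mathbb{R}^n \mid \mathbf{Ax}\le\mathbf{b}\}$ is nonempty and bounded, and all data are rational. The criteria $\mathbf{c}^1,\ldots,\mathbf{c}^p$ form the rows of a matrix $\mathbf{C}$. Vector inequalities are componentwise, and $\mathbf{e}$ stands for the vector of ones.

**Definition 2.1.** A point $\mathbf{y}\in F$ *dominates* $\mathbf{x}\in F$ if $\mathbf{Cy}\ge\mathbf{Cx}$ and $\mathbf{Cy}\ne\mathbf{Cx}$. A point of $F$ is *efficient* if no point of $F$ dominates it.

We write $E$ for the set of efficient points.

## 3 Target problem and earlier proofs

Given $\mathbf{A}$, $\mathbf{b}$, $\mathbf{C}$ and a rational row vector $\mathbf{d}$, the problem to be studied is

$$\left|\begin{array}{ll} \text{maximize} & \mathbf{dx} \\ \text{subject to} & \mathbf{x}\in E. \end{array}\right. \tag{2}$$

It goes back to Philip [7]. We know of four earlier ways to establish its $\mathcal{NP}$-hardness.

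The first combines Fülöp's equivalence between (2) and bilevel linear programming [2] with the hardness of the latter [1]. The second passes through the minimum maximal flow problem, a special case of (2) [9]. Its hardness can be derived from that of minimum maximal matching in bipartite graphs [12], together with the integrality of network polytopes and the existence of an optimal vertex for (2).

The third is Kuno's reduction from 0-1 knapsack [5], the most direct of the four. For $n$ items it uses $2n$ variables and $2n$ criteria, with a triangle of constraints for each item in addition to the knapsack inequalities. Its analysis consists of a characterization of efficiency by active constraints, two lemmas on the efficient points, and a final equivalence. Since knapsack is solvable in pseudo-polynomial time, this reduction gives hardness only in the weak sense.

The fourth, by van Rossum and Dollevoet [8], starts from a constrained Pareto-optimal matching problem. It rests on their theorem that Pareto-optimal bipartite matchings stay undominated among fractional matchings.

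The proof below needs no auxiliary variables, no optimality condition and no polyhedral theory. Continuous descriptions of independent sets, on which it relies in spirit, are of course not new. The edge equations $x_ix_j=0$ are classical (see e.g., Shor [10]). Closest to our construction is the result of Pandit and Kulkarni [6], who express the independence number as the maximum of $\mathbf{e}^{\mathsf T}\mathbf{x}$ over the solutions of a linear complementarity problem with matrix $\mathbf{I}+\mathbf{M}$, where $\mathbf{M}$ is the adjacency matrix. Our observation is that the rows of $\mathbf{I}-\mathbf{M}$, together with $-\mathbf{e}^{\mathsf T}$, enforce the edge equations through efficiency alone.

## 4 $\mathcal{NP}$-hardness of (2)

A set of vertices in a graph $G$ is *independent* if no two of its members are adjacent. Let $\alpha(G)$ be the largest size of such a set. We start from the following problem, which is Karp's $\mathcal{NP}$-complete clique problem [4] stated for the complement graph.

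**Independent set.**

*Input:* A simple undirected graph $G$ on the vertices $1,\ldots,n$, and an integer $k$.

*Question:* Does $\alpha(G)\ge k$ hold?

Let $N_j$ be the set of neighbors of the vertex $j$, and assign to $G$ the following instance of (1):

$$\left|\begin{array}{ll} \text{maximize} & \mathbf{c}^j\mathbf{x}=x_j-\displaystyle\sum_{i\in N_j}x_i,\quad j=1,\ldots,n \\ \text{maximize} & \mathbf{c}^{n+1}\mathbf{x}=-\mathbf{e}^{\mathsf T}\mathbf{x} \\ \text{subject to} & \mathbf{0}\le\mathbf{x}\le\mathbf{e}. \end{array}\right. \tag{3}$$

**Lemma 4.1.** *A feasible point* $\mathbf{x}$ *of (3) is efficient if and only if its support* $S=\{j \mid x_j>0\}$ *is independent.*

*Proof.* Suppose $S$ contains adjacent vertices $i$ and $j$, and subtract $\min\{x_i,x_j\}>0$ from both $x_i$ and $x_j$. The point stays feasible. Criteria $i$ and $j$ do not change, because each contains $x_i$ and $x_j$ with opposite signs. The other criteria have nonpositive coefficients on $x_i$ and $x_j$, so none decreases, and the last one increases. Hence $\mathbf{x}$ is dominated.

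Suppose $S$ is independent, and let $\mathbf{y}$ be feasible with $\mathbf{Cy}\ge\mathbf{Cx}$. Since $\mathbf{y}\ge\mathbf{0}$, and $\mathbf{x}$ vanishes on the neighbors of $S$,

$$y_j\ \ge\ \mathbf{c}^j\mathbf{y}\ \ge\ \mathbf{c}^j\mathbf{x}\ =\ x_j,\qquad j\in S.$$

As $\mathbf{x}$ vanishes outside $S$, we get $\mathbf{y}\ge\mathbf{x}$. The last criterion gives $\mathbf{e}^{\mathsf T}\mathbf{y}\le\mathbf{e}^{\mathsf T}\mathbf{x}$, and so $\mathbf{y}=\mathbf{x}$. Hence $\mathbf{x}$ is efficient. □

**Theorem 4.2.** *The maximum of* $\mathbf{e}^{\mathsf T}\mathbf{x}$ *over the efficient set of (3) equals* $\alpha(G)$.

*Proof.* By Lemma 4.1, an efficient point with support $S$ satisfies $\mathbf{e}^{\mathsf T}\mathbf{x}\le|S|\le\alpha(G)$. The incidence vector of a largest independent set is efficient and attains this bound. □

Since (3) can be written down in polynomial time, we have obtained the desired result.

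**Corollary 4.3.** *With the number of criteria part of the input, (2) is* $\mathcal{NP}$*-hard in the strong sense. This holds even if* $F=[0,1]^n$, $\mathbf{d}=\mathbf{e}^{\mathsf T}$, *and all entries of* $\mathbf{C}$ *lie in* $\{0,\pm1\}$.

## 5 Supplements to the reduction

Nothing in this section is needed for Corollary 4.3.

**Worst value of a criterion.** In Theorem 4.2 we have $\mathbf{d}=-\mathbf{c}^{n+1}$. Therefore, under the same restrictions, it is already $\mathcal{NP}$-hard to find the minimum of one of the criteria over $E$. This is the special case of (2) that Philip [7] considered, now known as computing a nadir value.

**Approximation.** Zuckerman [13] proved that, for each fixed $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate the clique number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$. By complementation the same holds for $\alpha(G)$. Theorem 4.2 preserves both $n$ and the optimal value, and thus gives the following.

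**Corollary 5.1.** *For each fixed* $\varepsilon>0$, *it is* $\mathcal{NP}$*-hard to approximate the optimal value of (2) within a factor* $n^{1-\varepsilon}$, *even under the restrictions of Corollary 4.3.*

**The knapsack instance.** Corollary 4.3 contains Kuno's hardness theorem [5, Corollary 4.4]. He deduces that theorem from an equivalence concerning his particular instance [5, Theorem 4.3]. For completeness, we note that this equivalence can also be checked from Definition 2.1 alone. For nonnegative integer data $\mathbf{a},\mathbf{c},b,z$, the instance has the $2n$ criteria $\mathbf{y}+\mathbf{x}$ and $\mathbf{y}-\mathbf{x}$, and the constraints

$$\mathbf{ax}\le b,\qquad \mathbf{cx}\ge z,\qquad \mathbf{0}\le2\mathbf{y}\le\mathbf{x},\qquad 2\mathbf{y}\le\mathbf{e}-\mathbf{x}. \tag{4}$$

(The inequality $\mathbf{cx}\le z$ displayed in [5] is a misprint, as Lemma 4.2 there shows.)

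**Proposition 5.2 (Kuno).** *There is an* $\mathbf{x}\in\{0,1\}^n$ *with* $\mathbf{ax}\le b$ *and* $\mathbf{cx}\ge z$ *if and only if* $-\mathbf{e}^{\mathsf T}\mathbf{y}$ *attains the maximum value zero on the efficient set of this instance.*

*Proof.* As $\mathbf{y}\ge\mathbf{0}$, it is enough to show that a feasible point $(\mathbf{x},\mathbf{0})$ is efficient exactly when $\mathbf{x}$ is binary. If $0<x_j<1$, a small increase of $y_j$ gives a dominating point. If $\mathbf{x}$ is binary and a feasible $(\mathbf{x}',\mathbf{y}')$ is at least as good in every criterion, then the criteria and (4) give

$$|x'_j-x_j|\ \le\ y'_j\ \le\ \tfrac12\min\{x'_j,\,1-x'_j\}\ \le\ \tfrac12|x'_j-x_j|,\qquad j=1,\ldots,n.$$

Thus $(\mathbf{x}',\mathbf{y}')=(\mathbf{x},\mathbf{0})$. □

## 6 Future work

We have seen that the efficient set of $n+1$ criteria on the unit cube can be the union of the faces $\{\mathbf{x}\in[0,1]^n \mid x_j=0,\ j\notin S\}$, where $S$ ranges over the independent sets of an arbitrary graph. The $\mathcal{NP}$-hardness of (2) is an immediate consequence. For the usual notions of hardness used here, see [3].

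Like the reduction in [5], ours lets the number of criteria grow with the instance. It therefore does not address Kuno's prediction that (2) is hard already for $p=2$. A related result is that of Sugishita and Carvalho [11], who prove that bilevel linear programming is $\mathcal{NP}$-hard with a single upper-level variable. It would be interesting to know whether the bicriteria case admits an argument as short as Lemma 4.1.
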